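# A stochastic coordinate descent primal-dual algorithm with unbounded random stepsize: support identification and relative interior limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minibatch and distributed primal-dual algorithms of Wen, Yue, Tang and Peng can share an $\ell_1$ penalty among several copies of the unknown. We ask whether these copies ever become sparse, and whether the stepsize of the underlying Krasnosel'skii–Mann iteration can force them to. For i.i.d. stepsizes, we show that the minibatch algorithm almost surely identifies the support in every nondegenerate LASSO problem if and only if the stepsize law is unbounded. Our main theorem needs no nondegeneracy. For every piecewise affine averaged operator with a fixed point, randomized coordinate iterations with an admissible unbounded stepsize law of bounded density converge linearly to the relative interior of the fixed point set. This holds almost surely, from every starting point outside finitely many hyperplanes.

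**Mathematics Subject Classification** 47H09, 90C25, 60G42

## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathcal X}\ f(x)+g(x)+h(Dx),\tag{1.1}$$
where $D:\mathcal X\to\mathcal Y$ is a linear map between Euclidean spaces, $g$ and $h$ are proper polyhedral convex functions, and $f$ is convex with a piecewise affine gradient. Examples are linear and convex quadratic programs, the LASSO and sparse Huber regression.

Wen, Yue, Tang and Peng [1], building on Bianchi, Hachem and Iutzeler [2], solve such problems by iterations of the form
$$z^{k+1}=z^k+\beta_k\Pi_k(Tz^k-z^k).\tag{1.2}$$
Here $T$ is a primal-dual splitting operator, $\Pi_k$ selects random blocks of coordinates, and $\beta_k$ is a dynamic stepsize. We keep the proximal parameters inside $T$ fixed.

The test problem of [1] is the recovery of a sparse signal, with the penalty $\lambda\|x\|_1$ divided among $N$ copies of $x$. Without this division, forward-backward splitting finds the support of a nondegenerate solution in finitely many steps [7]. With it, the optimal subgradient can be shared among the copies in many ways. The primal-dual solutions then form a polyhedron, and the iterates may converge to a boundary point where strict complementarity fails. This raises a question.

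> Do the copies become sparse, and can the stepsize alone force them to?

Our contributions are as follows.

(I) Let $T$ be any piecewise affine averaged operator with a fixed point. Let the $\beta_k$ be i.i.d., with a bounded density and unbounded support, under a second moment condition. We prove that (1.2) converges almost surely to the relative interior of $\operatorname{Fix}T$, unless $z^0$ lies in an explicit finite union of proper affine subspaces (Theorem 4.1).

(II) For (1.1), this gives maximally complementary limits from generic starting points, and finite identification from every starting point (Theorem 3.1). No strictly complementary solution need exist. Earlier identification results for primal-dual splitting assume a nondegenerate limit [8], control only the nondegenerate indices of the limit [9, 10], or concern linear programs [11].

(III) The stochastic minibatch algorithm identifies the support in all nondegenerate LASSO problems exactly when the stepsize law is unbounded (Theorem 5.2). No density is required here. The positive results also hold for the asynchronous algorithm on every connected graph. With $\beta_k\equiv1$, both algorithms can keep a false nonzero entry forever.

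These results are qualitative: we give no upper bound on the identification time. They do not cover losses such as the logistic loss, whose gradient is not piecewise affine.

Section 2 collects the tools. Section 3 presents the primal-dual algorithm. Section 4, which uses only Section 2, proves the main theorem. Sections 5 and 6 treat the minibatch and distributed algorithms. Section 7 shows that bounded stepsizes fail.

## 2 Preliminaries

Let $\mathcal Z=\mathcal Z_1\oplus\dots\oplus\mathcal Z_J$ be an orthogonal decomposition of a Euclidean space. A map is *piecewise affine* if $\mathcal Z$ is a finite union of closed polyhedra, with nonempty interiors, on each of which the map is affine.

**Assumption 2.1.** The operator $T:\mathcal Z\to\mathcal Z$ is piecewise affine, $\Omega=\operatorname{Fix}T$ is nonempty, and $T$ is $1/\delta$-averaged for some $\delta\ge1$. That is, $G=I-T$ satisfies
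$$2\langle Gz-Gz',z-z'\rangle\ge\delta\|Gz-Gz'\|^2.\tag{2.1}$$

The set $\Omega$ is convex and is a finite union of polyhedra, so it is a polyhedron.

**Assumption 2.2.** The $\Pi_k$ are i.i.d. orthogonal projections onto sums of blocks, and block $j$ is selected with probability $p_j>0$. The $\beta_k$ are i.i.d. with law $\nu$ on $(0,\infty)$, independent of the $\Pi_k$. The first two moments of $\nu$ satisfy
$$m_2<\delta m_1<\infty.$$

We call $\nu$ *unbounded* if its support is unbounded. One example is an exponential law with mean below $\delta/2$. If $\delta>1$, another is the law of $1+\varepsilon\xi$, with $\xi$ exponential and $\varepsilon>0$ small.

Let $\mathcal F_k$ be generated by $(\beta_i,\Pi_i)_{i<k}$. As in [2, 5], put $\langle z,z'\rangle_p=\sum_jp_j^{-1}\langle z_j,z'_j\rangle$. Then
$$\mathbb E\langle\Pi_kz,z'\rangle_p=\langle z,z'\rangle,\qquad\mathbb E\|\Pi_kz\|_p^2=\|z\|^2.\tag{2.2}$$
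Hence, for fixed vectors $u,u'$ with $2\langle u',u\rangle\ge\delta\|u'\|^2$,
$$\mathbb E\|u-\beta_k\Pi_ku'\|_p^2\le\|u\|_p^2-(\delta m_1-m_2)\|u'\|^2.\tag{2.3}$$
We write $z^k(z)$ for the iterates (1.2) started at $z$, using the same random variables for all $z$. The next lemma follows by standard arguments; compare [2, 5, 6].

**Lemma 2.1.** *Almost surely, $z^k(z)$ converges R-linearly to a point $z^\infty(z)\in\Omega$. Moreover,*
$$\mathbb E\|z^k(z)-z^k(z')\|_p^2\le\|z-z'\|_p^2\qquad(0\le k\le\infty).\tag{2.4}$$

*Proof.* By (2.3), $\|z^k(z)-z^k(z')\|_p^2$ is a supermartingale. Taking $z'\in\Omega$ shows that the iterates are almost surely bounded.

Let $\rho$ be the distance to $\Omega$ in $\|\cdot\|_p$. Robinson's theorem [15] gives $\rho(z)\le c\|Gz\|$ whenever $\|Gz\|$ is small. After increasing $c$, this holds on any given ball $\{\|z\|\le r\}$. By (2.3), there is therefore $q\in(0,1)$, depending on $r$, such that
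$$\mathbb E\big[\rho(z^k)^2;\ \max_{i\le k}\|z^i\|\le r\big]\le q^k\rho(z^0)^2.$$
Since $\|z^{k+1}-z^k\|\le2\beta_k\rho(z^k)$, the series
$$\sum_kq^{-k/2}\big(\rho(z^k)^2+\|z^{k+1}-z^k\|^2\big)$$
has finite expectation on $\{\sup_i\|z^i\|\le r\}$. This proves R-linear convergence to a point of $\Omega$ on that event. Let $r$ run through the integers. Fatou's lemma gives (2.4) for $k=\infty$. ∎

For a nonempty face $F$ of $\Omega$, let $V=\operatorname{span}(F-F)$, and let $\pi_F$ be the projection onto $\operatorname{aff}F$ for $\langle\cdot,\cdot\rangle_p$.

**Lemma 2.2 (Local model).** *Let $\bar z\in\operatorname{ri}F$, and let $K$ be the tangent cone of $\Omega$ at $\bar z$. There is a positively homogeneous piecewise affine map $G_0$ such that $Gz=G_0(z-\bar z)$ on an open ball $B(\bar z)$ centred at $\bar z$. It satisfies (2.1), its zero set is $K$, and*
$$\langle G_0w,v\rangle\le0\qquad(w\in\mathcal Z,\ v\in K),\tag{2.5}$$
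*with equality for $v\in V$. For $z'\in\Omega$, the cone $K$ contains $z'-\bar z$ and $z'-\pi_Fz'$.*

*Proof.* Let $G_0$ be the directional derivative of $G$ at $\bar z$. It agrees locally with $G(\bar z+\cdot)$, so (2.1) and the description of its zeros follow by scaling. For $v\in K$ and $t>0$, monotonicity gives $\langle G_0w,w-tv\rangle\ge0$. Letting $t\to\infty$ proves (2.5). The remaining claims hold because $K$ is a convex cone containing $V$ and $\Omega-\bar z$. ∎

We call (1.2) with $T=I-G_0$ the *model iteration*. Lemma 2.1 applies to it.

**Remark 2.1 (Localization).** Countably many balls $B(\bar z)$, $\bar z\in\operatorname{ri}F$, cover $\operatorname{ri}F$. Thus $\{z^\infty\in\operatorname{ri}F\}$ is covered by countably many events
$$\mathcal E(\bar z,l)=\{z^\infty\in F,\ z^k\in B(\bar z)\text{ for all }k\ge l\}.$$
On this event, $(z^k-\bar z)_{k\ge l}$ is the model iteration started at $z^l-\bar z$. It is driven by $(\beta_k,\Pi_k)_{k\ge l}$, which is independent of $z^l$. So any property that the model iteration has almost surely, for each starting point, holds for this sequence almost surely on $\mathcal E(\bar z,l)$.

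The last lemma is the familiar lexicographic decomposition of a sequence. Our use of it resembles lexicographic differentiation [16].

**Lemma 2.3.** *Every sequence in $\mathcal Z$ has a subsequence $(z_n)$ for which there is $w\in\mathcal Z$ such that every linear form $\ell$ satisfies:*

*(i) the sign of $\ell(z_n)$ is eventually constant;*

*(ii) either $|\ell(z_n)|\to\infty$ or $\ell(z_n)\to\ell(w)$.*

*Proof.* Use induction on the dimension. The claim is trivial if infinitely many terms vanish. Otherwise pass to a subsequence with $z_n/\|z_n\|\to u$ and $0<t_n=\langle z_n,u\rangle\to t\in[0,\infty]$. Write $z_n=t_nu+z_n'$, where $z'_n\in u^\perp$ and $\|z'_n\|=o(t_n)$. Apply the induction hypothesis to $(z'_n)$, obtaining a further subsequence and a vector $w'$.

If $\ell(u)\ne0$, then $\ell(z_n)\sim t_n\ell(u)$. Otherwise $\ell(z_n)=\ell(z'_n)$. This proves (i). For (ii), take $w=tu$ if $t<\infty$, and $w=w'$ if $t=\infty$. ∎

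## 3 A primal-dual splitting algorithm with unbounded random stepsize

### 3.1 Derivation of the algorithm

Choose $\mu>0$ and a symmetric operator $W$ on $\mathcal X$.

**Assumption 3.1.** The operator $W_0=W-D^*D/\mu$ is positive definite. The function $\frac\kappa2\langle W_0x,x\rangle-f(x)$ is convex for some $\kappa\in[0,2)$. The primal-dual solution set
$$\Omega=\{(x,y):\ -\nabla f(x)-D^*y\in\partial g(x),\ Dx\in\partial h^*(y)\}\tag{3.1}$$
is nonempty.

A solution is *strictly complementary* if both inclusions in (3.1) hold with the subdifferentials replaced by their relative interiors. Put $\delta=2-\kappa/2$. Equip $\mathcal Z=\mathcal X\times\mathcal Y$ with the inner product whose squared norm is
$$\langle W_0x,x\rangle+\mu\|y+Dx/\mu\|^2,\tag{3.2}$$
and fix any decomposition of $\mathcal Z$ into blocks that are orthogonal for it. A single block is allowed.

**Algorithm 1.** Given $z^k=(x^k,y^k)$, define $Tz^k=(\tilde x^k,\tilde y^k)$ by
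$$\begin{aligned}\tilde y^k&=\operatorname{prox}_{h^*/\mu}(y^k+Dx^k/\mu),\\ \tilde x^k&=\arg\min_u\ g(u)+\langle\nabla f(x^k)+D^*(2\tilde y^k-y^k),u\rangle+\tfrac12\langle W(u-x^k),u-x^k\rangle.\end{aligned}$$
Draw $(\beta_k,\Pi_k)$ and update by (1.2).

The choice $W=I/\tau$ gives the Condat–Vũ operator [3, 4]. For injective $D$, the choice $W=D^*D/\tau$ gives the ADMM$^+$ operator of [2].

**Theorem 3.1.** *Let Assumptions 2.2 and 3.1 hold, and let $\nu$ be unbounded with a bounded density. Then Algorithm 1 converges R-linearly to some $z^\infty\in\Omega$ almost surely. Moreover:*

*(i) If $z^0$ lies outside a certain finite union of proper affine subspaces, then $z^\infty\in\operatorname{ri}\Omega$ almost surely.*

*(ii) For every $z^0$, almost surely there is $k_0$ such that*
$$-\nabla f(x')-D^*y'\in\partial g(\tilde x^k),\qquad Dx'\in\partial h^*(\tilde y^k)\tag{3.3}$$
*for all $k\ge k_0$ and all $(x',y')\in\Omega$.*

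For example, if $g$ is an $\ell_1$ norm and some solution has a subgradient that is not extreme in coordinate $i$, then (3.3) forces $\tilde x^k_i=0$. That solution need not be the limit.

**Theorem 3.2.** *Let Assumptions 2.2 and 3.1 hold. Let $f$ be quadratic, let $(x',y')$ be a strictly complementary solution, and let $\nu$ be any unbounded law. For every $z^0$, almost surely (3.3) holds for this solution and all large $k$.*

### 3.2 Proofs of convergence and identification

Put $\Phi(x,y)=g(x)+h^*(y)$ and $\varphi(x,y)=f(x)$. In this subsection, gradients and subdifferentials refer to (3.2). That inner product has matrix
$$P=\begin{pmatrix}W&D^*\\D&\mu I\end{pmatrix},$$
and $S(x,y)=P^{-1}(D^*y,-Dx)$ is skew for it. The optimality conditions in Algorithm 1 read
$$s(z):=Gz-STz-\nabla\varphi(z)\in\partial\Phi(Tz).\tag{3.4}$$
Thus $T=(I+\partial\Phi+S)^{-1}(I-\nabla\varphi)$ and $\operatorname{Fix}T=\Omega$.

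Both factors of $T$ are piecewise affine; for the resolvent, see [18, Chapter 12]. The first is firmly nonexpansive, and $\nabla\varphi$ is $\kappa$-Lipschitz. Hence $T$ is $1/\delta$-averaged, as in [3], and Assumption 2.1 holds.

For $z'\in\Omega$, define $\gamma(z,z')=\langle Tz-z',s(z)-s(z')\rangle$. It is the sum of two nonnegative Fenchel–Young gaps, so
$$\gamma(z,z')=0\iff s(z')\in\partial\Phi(Tz)\ \text{ and }\ s(z)\in\partial\Phi(z').\tag{3.5}$$
For $z=z^k$, the first inclusion on the right is (3.3).

**Lemma 3.1.** *Let $\bar z\in\Omega$. There is a polyhedral cone $C$ such that, for all $z$ near $\bar z$,*
$$s(z)-s(\bar z)\in N_C(Tz-\bar z).\tag{3.6}$$
*For all $z$ near $\bar z$ and all $z'\in\Omega$,*
$$0\le\gamma(z,z')\le-\langle Gz,z'-\bar z\rangle.\tag{3.7}$$
*The second inequality is an equality if $f$ is quadratic.*

*Proof.* Inclusion (3.6) is the usual polyhedral reduction. Near $0$, the function $\Phi(\bar z+\cdot)-\Phi(\bar z)$ is the support function of the polyhedron $\Sigma=\partial\Phi(\bar z)$. For small $w$, therefore, $s(\bar z)+t\in\partial\Phi(\bar z+w)$ means $w\in N_\Sigma(s(\bar z)+t)$. For small $t$, this means $t\in N_C(w)$, where $C$ is the polar of the tangent cone of $\Sigma$ at $s(\bar z)$.

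Put $v=z'-\bar z$. Subtracting (3.4) at the two solutions gives
$$\langle v,s(z')-s(\bar z)\rangle+\langle v,\nabla\varphi(z')-\nabla\varphi(\bar z)\rangle=0.$$
Both terms are nonnegative, so cocoercivity gives $\nabla\varphi(z')=\nabla\varphi(\bar z)$. Hence $s(z')-s(\bar z)=-Sv$.

Now let $w=Tz-\bar z$ and
$$t=s(z)-s(\bar z)=Gz-Sw-\nabla\varphi(z)+\nabla\varphi(\bar z).$$
By (3.6), $\langle w,t\rangle=0$. Since $S$ is skew,
$$\gamma(z,z')=\langle w-v,t+Sv\rangle=-\langle Gz,v\rangle+\langle\nabla\varphi(z)-\nabla\varphi(\bar z),v\rangle.$$
The map $\nabla\varphi-\nabla\varphi(\bar z)$ is monotone, piecewise affine and zero on $\Omega$. The proof of (2.5) therefore shows that the last term is nonpositive near $\bar z$. If $\varphi$ is quadratic with Hessian $H$, then $Hv=0$ and this term vanishes. ∎

*Proof of Theorem 3.1.* Convergence follows from Lemma 2.1, and (i) from Theorem 4.1(i) below. Apply (3.7) at $\bar z=z^\infty$. By Theorem 4.1(ii), its right side vanishes at $z=z^k$ for all large $k$ and all $z'\in\Omega$. Now use (3.5). ∎

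*Proof of Theorem 3.2.* Write $z'=(x',y')$, $s'=s(z')$ and $\mathcal R=\{z:\gamma(z,z')=0\}$. We show that $z^k\in\mathcal R$ eventually.

*Step 1: $\mathcal R$ is convex and $T$ is affine on it.* Let $E=\partial\Phi^*(s')$ and $E^*=\partial\Phi(z')$. For $w\in E$ and $t\in E^*$, monotonicity gives $\langle w-z',s'-t\rangle\ge0$. Equality holds because $s'\in\operatorname{ri}E^*$. Hence
$$\Phi(w)+\Phi^*(t)=\langle w,s'\rangle+\langle z',t\rangle-\langle z',s'\rangle=\langle w,t\rangle.$$
So the convex set $E\times E^*$ lies in the graph of $\partial\Phi$. By (3.4) and (3.5), the graph of $T|_{\mathcal R}$ is
$$\{(z,w):\ w\in E,\ z-w-Sw-\nabla\varphi(z)\in E^*\}.$$
This set is convex, which proves the claim.

Fix a face $F$ and $\bar z\in\operatorname{ri}F$, and shrink $B(\bar z)$ so that Lemma 3.1 holds on it. Put $v=z'-\pi_Fz'$ and $\mathcal R_0=\{w:\langle G_0w,v\rangle=0\}$. By Lemmas 2.2 and 3.1, $\bar z+\mathcal R_0$ and $\mathcal R$ coincide in $B(\bar z)$. Thus $\mathcal R_0$ is a convex cone on which $G_0$ is additive.

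In Steps 2 and 3, iterates are those of the model iteration.

*Step 2: $U=\{u:z^\infty(u)\in V\text{ almost surely}\}$ is a linear subspace contained in $\mathcal R_0$.* By homogeneity and (2.4), $U$ is a closed cone containing $V$. By the Markov property, iterates started in $U$ stay in $U$ almost surely.

Let $u\in U$, and let $\Pi$ be a value of $\Pi_0$ of positive probability. Then $u-\beta\Pi G_0u\in U$ for arbitrarily large $\beta$. Dividing by $\beta$ and passing to the limit gives
$$-\Pi G_0u\in U.\tag{3.8}$$
By (2.2), (2.4) and (2.5), $\langle z^k(u),v\rangle_p$ is an $L^2$-bounded submartingale. Its limit is zero, so $\langle u,v\rangle_p\le0$ for all $u\in U$. Apply this inequality to the vector in (3.8) and average over $\Pi$. We obtain $\langle G_0u,v\rangle\ge0$, so $U\subset\mathcal R_0$ by (2.5).

Additivity now gives $z^k(u+u')=z^k(u)+z^k(u')$ for $u,u'\in U$. Hence $U$ is a convex cone. By (3.8), every increment of $z^k(u)$ lies in $U$, so $z^\infty(u)-u\in U$. Adding $-z^\infty(u)\in V$ gives $-u\in U$.

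*Step 3: iterates that converge to $V$ enter $U$.* Let $T_0=I-G_0$. By (3.6) and scaling, $w=T_0z$ solves
$$z-w-Sw-Hz\in N_C(w).$$
The solution is unique by strong monotonicity.

For $u\in U$, Step 2 gives $T_0(-u)=-T_0u$. Put $w_u=T_0u$ and $t_u=u-w_u-Sw_u-Hu$. Then $\pm w_u\in C$ and $\pm t_u\in C^\circ$. Translation by $(w_u,t_u)$ therefore preserves
$$\operatorname{gph}N_C=\{(w,t)\in C\times C^\circ:\langle w,t\rangle=0\}.$$
It follows that $T_0(z+u)=T_0z+T_0u$ for every $z$. Consequently $z^\infty(z+u)=z^\infty(z)+z^\infty(u)$.

The function $\psi(z)=\mathbb P(z^\infty(z)\in V)$ is thus invariant under positive scaling and under translation by $U$. It is upper semicontinuous by (2.4), and it is less than $1$ outside $U$. By compactness of the unit sphere of $U^\perp$, there is $c<1$ with $\psi\le c$ outside $U$. Lévy's zero-one law gives $\psi(z^k)\to1$ almost surely on $\{z^\infty\in V\}$. On that event, $z^k\in U$ eventually.

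Return to Algorithm 1. By Remark 2.1, almost surely on $\mathcal E(\bar z,l)$ we have $z^k-\bar z\in U\subset\mathcal R_0$ eventually. Hence $z^k\in\mathcal R$ eventually. There are finitely many faces, so the proof is complete. ∎

### 3.3 Connections to other algorithms

With one block, $W=I/\tau$ and $f$ linear, Algorithm 1 is a relaxed primal-dual hybrid gradient method (PDHG). On linear programs, ordinary PDHG often has a degenerate limit [9], although it identifies the zero pattern of that limit [11]. The points of $\operatorname{ri}\Omega$ are strictly complementary for a linear program, and maximally complementary for a convex quadratic program. Theorem 3.1(i) therefore removes all avoidable degeneracy of the limit.

Interior-point methods have strictly complementary limits on linear programs [12]. So does the log-det PDHG of [13] on semidefinite programs that have such a solution. Both use a barrier geometry, whereas Algorithm 1 changes only a scalar stepsize.

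Random relaxations beyond the deterministic range, controlled by a moment condition, are due to Combettes and Madariaga [6], who prove convergence results. The idea that overshooting produces finite termination goes back to Motzkin and Schoenberg [14].

## 4 Coordinate descent

### 4.1 Randomized Krasnosel'skii–Mann iterations with unbounded stepsize

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\nu$ be unbounded with a bounded density. For every $z^0$, the following hold almost surely.*

*(i) If $F$ is the face of $\Omega$ with $z^\infty\in\operatorname{ri}F$, then $\pi_\Omega z^k\in\operatorname{aff}F$ for all $k\ge0$. In particular, $z^\infty\in\operatorname{ri}\Omega$ unless $\pi_\Omega z^0$ lies in the affine hull of a proper face of $\Omega$.*

*(ii) For all large $k$, $\langle Gz^k,z'-z''\rangle=0$ for all $z',z''\in\Omega$.*

Some hypotheses of this kind are necessary. Take $\mathcal Z=\mathbb R$, $\delta=2$, $Gz=\max(z,0)/b$ with $b\ge1$, and $z^0>0$. If $\nu$ is supported in $(0,b)$, the limit is the boundary point $0$. If $\nu$ has an atom at $b$, the first step lands on $0$ with positive probability. Exceptional starting points are also unavoidable, since an iteration started on the boundary of $\Omega$ stays there.

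### 4.2 Proof of the main theorem

If the iterates converge to a face, every affine function vanishing on that face decays geometrically along them. The next proposition rules this out for suitable functions. The difficulty is that such a function may be much smaller than the distance to the limit. Lemma 2.3 lets us rescale by the function itself.

**Proposition 4.2.** *Let $\nu$ be as in Theorem 4.1. Consider a model iteration and a vector $v\in K$, and put $M_k=\langle z^k,v\rangle_p$. If $M_0\ne0$, then almost surely*
$$\limsup_{k\to\infty}\frac1k\log|M_k|\ge0.$$

*Proof.* *Step 1: a bound for one step.* We have
$$M_{k+1}=M_k-\beta_k\langle\Pi_kG_0z^k,v\rangle_p,$$
and $\beta_k$ is independent of $(\mathcal F_k,\Pi_k)$. Let $b$ bound the density of $\nu$. For $r>0$ and $0<t\le1/2$, the density bound and Markov's inequality give
$$\mathbb P(|1-r\beta_k|\le t)\le\min\{2bt/r,\ 2rm_1\}\le2\sqrt{bm_1t}.$$
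For $r\le0$ this probability is zero. Thus all $M_k$ are nonzero almost surely, and the negative part $Y_k$ of $\log|M_{k+1}/M_k|$ satisfies
$$\mathbb E[Y_k^2\mid\mathcal F_k]\le c_0,\tag{4.1}$$
where $c_0$ depends only on $\nu$.

Fix $\theta>0$ and define
$$X_k=\log|M_k/M_0|+\theta k,\qquad\sigma(a,l)=l\wedge\inf\{k:|M_k|<|M_0|/a\}.$$
We allow $a=\infty$, which gives $\sigma(\infty,l)=l$.

*Claim.* There is an integer $n$ such that, for every starting point with $M_0\ne0$,
$$\mathbb E[X_{\sigma(a,l)}\wedge n]\ge1\quad\text{for some }l\in\{1,\dots,n\},\ a\in\{1,\dots,n,\infty\}.\tag{4.2}$$

*Step 2: a limiting process.* Suppose that the claim is false. For each $n$, choose a starting point $z_n$ at which (4.2) fails. By homogeneity, assume $|\langle z_n,v\rangle_p|=1$. The sequence $(z_n)$ may be unbounded. Pass to the subsequence of Lemma 2.3, keeping the original indices, and let $w$ be the vector given there.

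Enumerate the polyhedral cones on which $G_0$ is linear. Each has nonempty interior, so each of the corresponding matrices satisfies (2.1).

Define $\mathcal F_k$-measurable matrices $Q_k$ and $A_k$ recursively, starting with $Q_0=I$. For each outcome, Lemma 2.3(i) shows that membership of $Q_kz_n$ in each cone is eventually independent of $n$. Let $A_k$ be the matrix of the first cone that eventually contains $Q_kz_n$, and put
$$Q_{k+1}=(I-\beta_k\Pi_kA_k)Q_k.$$
By induction, for each outcome and each $k$,
$$z^k(z_n)=Q_kz_n,\qquad G_0z^k(z_n)=A_kQ_kz_n\qquad\text{for all large }n.\tag{4.3}$$

Suppose that, for some $k\ge1$, $|M_k(z_n)|\to\infty$ with positive probability. By (4.1), the negative part of $X_k(z_n)$ has expectation at most $k\sqrt{c_0}$. Fatou's lemma, applied to the positive part, gives $\mathbb E[X_k(z_n)\wedge n]\to\infty$. This contradicts the failure of (4.2) with $a=\infty$ and $l=k$.

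By (4.3) and Lemma 2.3(ii), we conclude that almost surely, for every $k$,
$$M_k(z_n)\longrightarrow\hat M_k:=\langle Q_kw,v\rangle_p.\tag{4.4}$$
In particular $|\hat M_0|=1$. Inequality (2.3) gives $\mathbb E\|Q_kw\|_p^2\le\|w\|_p^2$. Therefore $(\hat M_k)$ is bounded in $L^2$.

*Step 3: the limiting process stays away from zero with positive probability.* Write
$$\hat M_{k+1}=\hat M_k+\beta_k\eta_k,\qquad\eta_k=-\langle\Pi_kA_kQ_kw,v\rangle_p.$$
Let $\Pi$ be a value of $\Pi_k$ of positive probability. By (4.3) and (4.4), almost surely on $\{\Pi_k=\Pi\}$,
$$\langle\Pi A_kQ_kz_n,v\rangle_p\longrightarrow\langle\Pi A_kQ_kw,v\rangle_p.$$
This convergence is an $\mathcal F_k$-measurable event and is independent of $\Pi_k$. It therefore has probability one. Averaging over $\Pi$, and using (2.2), (4.3) and (2.5), gives
$$\mathbb E[\eta_k\mid\mathcal F_k]=-\lim_n\langle G_0z^k(z_n),v\rangle\ge0.$$
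Thus $(\hat M_k)$ is an $L^2$-bounded submartingale. It converges almost surely and in $L^1$ to some $\hat M_\infty$.

Suppose that $\hat M_\infty=0$ almost surely. Then $\hat M_k\le\mathbb E[\hat M_\infty\mid\mathcal F_k]=0$ for all $k$, so $\hat M_k+\beta_k\eta_k\le0$ almost surely. Since $\beta_k$ is unbounded and independent of $(\hat M_k,\eta_k)$, this forces $\eta_k\le0$. As $\mathbb E\eta_k\ge0$, we get $\eta_k=0$ for all $k$. Hence $|\hat M_\infty|=|\hat M_0|=1$, a contradiction.

So $\mathbb P(\hat M_\infty\ne0)>0$. Since $\nu$ has no atoms, each $\hat M_k$ is nonzero almost surely. There is consequently an integer $a\ge1$ with
$$c:=\mathbb P\big(\inf_k|\hat M_k|>1/a\big)>0.$$

*Step 4: proof of the claim.* Let $\sigma=\sigma(a,l)$. Since $|M_{\sigma-1}|\ge|M_0|/a$,
$$X_\sigma\ge\theta l\,\mathbf 1_{\{\sigma=l\}}-\log a-\max_{k<l}Y_k.$$
The right side is at most $n$ when $n\ge\theta l$. By (4.1), $\mathbb E\max_{k<l}Y_k\le\sqrt{c_0l}$. For the iterations started at $z_n$, (4.4) gives $\liminf_n\mathbb P(\sigma=l)\ge c$. Hence
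$$\liminf_n\mathbb E[X_\sigma(z_n)\wedge n]\ge c\theta l-\log a-\sqrt{c_0l}.$$
For large fixed $l$, the right side exceeds $1$. This contradicts the choice of $z_n$ and proves the claim.

*Step 5: repetition.* Fix $n$ as in the claim and set $\sigma_0=0$. At time $\sigma_j$, take the first pair $(a,l)$ satisfying (4.2) for the starting point $z^{\sigma_j}$. Let $\sigma_{j+1}-\sigma_j\in\{1,\dots,n\}$ be the corresponding stopping time of the restarted iteration.

By the strong Markov property, the variables $(X_{\sigma_{j+1}}-X_{\sigma_j})\wedge n$ have conditional means at least $1$. By (4.1), their second moments are at most $n^2(1+c_0)$. The strong law for martingale differences gives $X_{\sigma_j}\to\infty$ almost surely. Thus $\limsup_kk^{-1}\log|M_k|\ge-\theta$. Let $\theta$ decrease to zero along a sequence. ∎

*Proof of Theorem 4.1.* Fix a face $F$. Choose $z'_1,\dots,z'_r\in\Omega$ with affine hull $\operatorname{aff}\Omega$, and put $v_i=z'_i-\pi_Fz'_i$. These vectors span the $\langle\cdot,\cdot\rangle_p$-orthogonal complement of $V$ in $\operatorname{span}(\Omega-\Omega)$. The functions
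$$M^i(z)=\langle z-\bar z,v_i\rangle_p$$
do not depend on the choice of $\bar z\in F$. They all vanish at $z$ exactly when $\pi_\Omega z\in\operatorname{aff}F$.

On $\mathcal E(\bar z,l)$, Lemma 2.1 shows that $M^i(z^k)\to0$ geometrically. By Lemma 2.2, $v_i\in K$. Proposition 4.2 and Remark 2.1 therefore give $M^i(z^l)=0$ almost surely on this event. These events increase with $l$. So almost surely on $\{z^\infty\in\operatorname{ri}F\}$, we have $M^i(z^k)=0$ for all large $k$.

Since $\nu$ has no atoms, almost surely $M^i(z^k)\ne0$ implies $M^i(z^{k+1})\ne0$. On $\{z^\infty\in\operatorname{ri}F\}$, therefore, $M^i(z^k)=0$ for every $k\ge0$. This proves (i).

On the same event, none of the events $\{\langle\Pi_kGz^k,v_i\rangle_p\ne0\}$ occurs. By the conditional Borel–Cantelli lemma, their probabilities given $\mathcal F_k$ are summable there. These probabilities take only finitely many values, so they are eventually zero. By (2.2), $\langle Gz^k,v_i\rangle=0$ for large $k$. Lemma 2.2 at $\bar z=z^\infty$ also gives $Gz^k\perp V$ for large $k$. This proves (ii). ∎

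## 5 Application to stochastic approximation

### 5.1 Problem setting

Let $N\ge2$ and $\lambda>0$, and consider
$$\min_{x\in\mathbb R^q}\ \sum_{n=1}^N\big(f_n(x)+g_n(x)\big),\qquad g_n=\frac\lambda N\|\cdot\|_1.\tag{5.1}$$
Assume that a minimizer $x^*$ exists, and that each $f_n$ is convex with a piecewise affine $L$-Lipschitz gradient. The vector $u^*=-\sum_n\nabla f_n(x^*)$ is the same for all minimizers. Put
$$I^*=\{i:|u_i^*|=\lambda\}.$$
We call (5.1) *nondegenerate* if $x^*$ is unique and $\operatorname{supp}x^*=I^*$. The LASSO is the case of least squares losses.

### 5.2 Instantiating the algorithm

Give batch $n$ its own copy $x_n$. In (1.1), take
$$f(x)=\sum_nf_n(x_n),\qquad g(x)=\sum_ng_n(x_n),\qquad D=I,\qquad h=\iota_{\mathcal C},$$
where $\mathcal C=\{x_1=\dots=x_N\}$. Let $W=I/\tau$. The blocks $(x_n,y_n)$ are orthogonal for (3.2). We call $(\tau,\mu,\nu)$ *admissible* if
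$$\frac1\tau-\frac1\mu>\frac L2,\qquad m_2<\delta m_1<\infty,\qquad\text{where }\ \delta=2-\frac L2\Big(\frac1\tau-\frac1\mu\Big)^{-1}.\tag{5.2}$$

**Algorithm 2.** Let $\bar x^k$ and $\bar y^k$ be the averages over the batches, and define
$$\tilde y_n^k=y_n^k-\bar y^k+\frac{x_n^k-\bar x^k}\mu,\qquad\tilde x_n^k=\operatorname{prox}_{\tau g_n}\big[x_n^k-\tau\nabla f_n(x_n^k)-\tau(2\tilde y_n^k-y_n^k)\big].$$
Draw one batch $n$, with probability $p_n>0$, and draw $\beta_k\sim\nu$. Set
$$(x_n^{k+1},y_n^{k+1})=(1-\beta_k)(x_n^k,y_n^k)+\beta_k(\tilde x_n^k,\tilde y_n^k),$$
and leave the other batches unchanged.

For $\beta_k\equiv1$, this is the stochastic minibatch algorithm of [1, 2] with constant proximal parameters.

### 5.3 Support identification

**Theorem 5.1.** *Let the parameters be admissible, and let $\nu$ be unbounded with a bounded density. From every starting point, almost surely all copies converge R-linearly to a common minimizer $x^\infty$, and*
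$$\operatorname{supp}x^\infty\subset\operatorname{supp}\tilde x_n^k\subset I^*\qquad\text{for all }n\text{ and all large }k.$$
*From almost every starting point, $\operatorname{supp}x^\infty$ is almost surely the union of the supports of all minimizers.*

*Proof.* The set $\Omega$ consists of the pairs with $x_1=\dots=x_N$, $\sum_ny_n=0$ and $-\nabla f_n(x_n)-y_n\in\partial g_n(x_n)$. Their common primal value minimizes (5.1). Conversely, every minimizer $x^*$ gives the solution
$$x'_n=x^*,\qquad y'_n=-\nabla f_n(x^*)-u^*/N.\tag{5.3}$$
For this solution, (3.3) says that $u^*\in\lambda\,\partial\|\cdot\|_1(\tilde x_n^k)$. Hence $\operatorname{supp}\tilde x_n^k\subset I^*$. The other inclusion follows from $\tilde x_n^k\to x^\infty$.

The linear map $(x,y)\mapsto x_1$ sends $\operatorname{ri}\Omega$ onto the relative interior of the set of minimizers. No coordinate changes sign on that set, since a nonzero coordinate has the sign of $u_i^*$. Its relative interior points therefore have maximal support. Apply Theorem 3.1(i). ∎

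**Theorem 5.2.** *Let $\nu$ be any law on $(0,\infty)$ with $m_2<2m_1<\infty$. The following are equivalent.*

*(a) The law $\nu$ is unbounded.*

*(b) For every $N$, every nondegenerate LASSO problem, all admissible $\tau,\mu$ and every starting point, Algorithm 2 almost surely satisfies $\operatorname{supp}\tilde x_n^k=\operatorname{supp}x^*$ for all $n$ and all large $k$.*

*If (a) holds and $\nu$ has an atom at $1$, then the stored copies $x_n^k$ and their average $\bar x^k$ also have this support eventually.*

*Proof.* Under nondegeneracy, (5.3) is strictly complementary. Indeed, $u^*/N\in\operatorname{ri}\partial g_n(x^*)$, and $\partial h^*(y')=\mathcal C$ is a subspace. Theorem 3.2 and the argument above show that (a) implies (b).

If $\nu$ has an atom at $1$, each batch is selected infinitely often with $\beta_k=1$. After identification, such an update sets its entries outside $I^*$ to zero, and later updates keep them zero.

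Conversely, suppose that $\nu$ is supported in $(0,R]$. Enlarge $R$ to an integer $R\ge2$ with $m_2<(2-\frac1{2R})m_1$. Proposition 7.1 below, with $N=R$ and $\mu=8R^2\tau$, gives an admissible instance violating (b). ∎

For example, $\mathbb P(\beta_k=j)=9\cdot10^{-j}$, $j\ge1$, is admissible whenever $\delta>11/9$. It uses the ordinary step nine times out of ten and makes the output $\bar x^k$ exactly sparse.

## 6 Distributed optimization

Let the $N$ agents be the vertices of a connected simple graph, with degrees $d_n$. We now assume that $\nabla f_n$ is $d_nL$-Lipschitz. Agent $n$ stores $x_n$ and one dual entry $y_{nm}$ for each neighbour $m$. As in [2], take
$$(Dx)_{nm}=x_n,\qquad\mathcal C=\{y:y_{nm}=y_{mn}\},\qquad h=\iota_{\mathcal C},\qquad W=D^*D/\tau.$$
The agents' blocks are orthogonal for (3.2), and admissibility is again (5.2).

**Algorithm 3.** Define
$$\begin{aligned}\tilde y_{nm}^k&=\frac{y_{nm}^k-y_{mn}^k}2+\frac{x_n^k-x_m^k}{2\mu},\\ \tilde x_n^k&=\operatorname{prox}_{\tau g_n/d_n}\Big[x_n^k-\frac\tau{d_n}\Big(\nabla f_n(x_n^k)+\sum_{m\sim n}(2\tilde y_{nm}^k-y_{nm}^k)\Big)\Big].\end{aligned}$$
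One agent $n$ wakes, with probability $p_n>0$. It draws $\beta_k\sim\nu$, updates its own variables as in Algorithm 2, and sends them to its neighbours.

For $\beta_k\equiv1$, this is the asynchronous algorithm of [2], on which Section 6 of [1] is based. Drawing $\beta_k$ requires neither communication nor knowledge of the counter $k$.

**Theorem 6.1.** *Theorem 5.1 holds for Algorithm 3 on every connected graph. So do the implication (a)$\Rightarrow$(b) and the last assertion of Theorem 5.2.*

*Proof.* By connectedness, $Dx\in\mathcal C$ exactly when $x_1=\dots=x_N$. Taking orthogonal complements gives $D^*\mathcal C^\perp=\{v:\sum_nv_n=0\}$. For each minimizer $x^*$, there is therefore $y'\in\mathcal C^\perp$ with
$$(D^*y')_n=-\nabla f_n(x^*)-u^*/N.$$
Use this solution in place of (5.3) in the two preceding proofs. ∎

## 7 An example with bounded stepsize

We treat Algorithms 2 and 3 together, with $d_n=1$ for Algorithm 2. In both, $\operatorname{proj}_{\mathcal C}$ replaces each dual entry by the mean of its group. The groups have size $r=N$ in Algorithm 2 and $r=2$ in Algorithm 3. Each agent holds at most one entry of each group.

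**Proposition 7.1.** *Let $1\le R\le r$, $\alpha=\tau/\mu\le1/(8R^2)$ and $L=(1/R-\alpha)/\tau$. Consider the one-dimensional LASSO problem with*
$$\lambda=N,\qquad f_1(x)=\tfrac12d_1Lx^2-\tfrac54x,\qquad f_n=0\quad(n\ge2).$$
*It is nondegenerate with $x^*=0$, and $\delta\ge2-\frac1{2R}$. Start either algorithm at zero. For every order of activation and all stepsizes $\beta_k\in(0,R]$, we have $\tilde x_1^k>0$ for all $k$. After the first activation of agent $1$, we also have $\bar x^k>0$.*

*Proof.* Nondegeneracy follows from $5/4<N$. The bound on $\delta$ follows from $\tau L/(1-\alpha)\le1/R$.

Put $w=y+Dx/\mu$ and $\bar w=\operatorname{proj}_{\mathcal C}w$. Both algorithms can be written as
$$\tilde x_n=\operatorname{prox}_{\tau|\cdot|/d_n}\Big[(1-\alpha)x_n-\frac\tau{d_n}f_n'(x_n)+\frac\tau{d_n}\big(D^*(2\bar w-w)\big)_n\Big].$$
The entries of $w$ held by the active agent change by the corresponding entries of $\beta(D\tilde x/\mu-\bar w)$. Define
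$$a=\frac{1/4-(D^*w)_1}{d_1},\qquad b=\frac{(D^*\bar w)_1}{d_1},\qquad\xi=\frac{x_1}\tau.$$
The following conditions hold initially, and we show that they are preserved:

- $a>0$ and $0\le\xi\le4Ra$;
- all entries of $\bar w$ are nonnegative;
- for $n\ge2$, $x_n=0$ and all entries of $w$ held by agent $n$ are nonpositive.

The entries of $w$ and $\bar w$ have the same sum, and $(D^*w)_1<1/4$. So the entries of $\bar w$ sum to less than $1/4$, and the entries of $w$ held by agents $n\ge2$ sum to more than $-1/4$. Hence $0\le(D^*(2\bar w-w))_n<3/4$ and $\tilde x_n=0$ for $n\ge2$. For the first agent,
$$\tilde x_1/\tau=(1-1/R)\xi+a+2b>0.$$

An activation multiplies each affected entry of $\bar w$ by $1-\beta/r\ge0$ and adds a nonnegative amount. If the active agent is $n\ge2$, its entries of $w$ do not increase, and $a$ and $\xi$ are unchanged. If it is agent $1$, then
$$a^+=a+\beta\big(b-\alpha\tilde x_1/\tau\big)\ge\Big(1-\frac{5\beta}{8R}\Big)a+\frac34\beta b>0$$
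and
$$0<\xi^+=\Big(1-\frac\beta R\Big)\xi+\beta(a+2b)\le(4R-3\beta)a+2\beta b\le4Ra^+.$$
All the conditions are preserved, and the conclusions follow. ∎

With $R=1$, the proposition shows that the unrelaxed algorithms can fail to identify the support, for every $N\ge2$ and on every connected graph, although they converge linearly.

## References

[1] M. Wen, S. Yue, Y. Tang, J. Peng, A stochastic coordinate descent primal-dual algorithm with dynamic stepsize for large-scale composite optimization, arXiv:1604.04172.

[2] P. Bianchi, W. Hachem, F. Iutzeler, A coordinate descent primal-dual algorithm and application to distributed asynchronous optimization, IEEE Trans. Automat. Control 61 (2016), 2947–2957; see also arXiv:1407.0898v1.

[3] L. Condat, A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms, J. Optim. Theory Appl. 158 (2013), 460–479.

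[4] B. C. Vũ, A splitting algorithm for dual monotone inclusions involving cocoercive operators, Adv. Comput. Math. 38 (2013), 667–681.

[5] P. L. Combettes, J.-C. Pesquet, Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping, SIAM J. Optim. 25 (2015), 1221–1248.

[6] P. L. Combettes, J. I. Madariaga, A geometric framework for stochastic iterations, arXiv:2504.02761.

[7] E. T. Hale, W. Yin, Y. Zhang, Fixed-point continuation for $\ell_1$-minimization: methodology and convergence, SIAM J. Optim. 19 (2008), 1107–1130.

[8] J. Liang, J. Fadili, G. Peyré, Local linear convergence analysis of primal-dual splitting methods, Optimization 67 (2018), 821–853.

[9] H. Lu, J. Yang, On the geometry and refined rate of primal-dual hybrid gradient for linear programming, arXiv:2307.03664.

[10] M. Díaz, P. Izquierdo Lehmann, H. Lu, J. Yang, Active set identification and rapid convergence for degenerate primal-dual problems, arXiv:2602.10436.

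[11] On finite identification in PDHG for linear programming, arXiv:2612.41255.

[12] O. Güler, Y. Ye, Convergence behavior of interior-point algorithms, Math. Program. 60 (1993), 215–228.

[13] L. Ding, J. Yang, A triangular log-det PDHG for semidefinite programming: complementarity selection and global linear convergence, arXiv:2611.03638.

[14] T. S. Motzkin, I. J. Schoenberg, The relaxation method for linear inequalities, Canad. J. Math. 6 (1954), 393–404.

[15] S. M. Robinson, Some continuity properties of polyhedral multifunctions, Math. Programming Stud. 14 (1981), 206–214.

[16] Yu. Nesterov, Lexicographic differentiation of nonsmooth functions, Math. Program. 104 (2005), 669–700.

[17] S. P. Meyn, R. L. Tweedie, State-dependent criteria for convergence of Markov chains, Ann. Appl. Probab. 4 (1994), 149–168. (Drift over a state-dependent number of steps, as in (4.2), follows this approach.)

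[18] R. T. Rockafellar, R. J-B Wets, Variational Analysis, Springer, 1998.
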